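# A CHARACTERIZATION OF THE CONVERGENT ONE-BIT STEP-SIZE RULES FOR CONTINUOUS PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hai [Pac. J. Optim. 17 (2021) 269–288] solved continuous pseudomonotone variational inequalities in $\mathbb R^m$ by two linesearch-free algorithms, which test one inequality per iteration and shrink the step size geometrically when it fails. We determine all bounded deterministic step-size rules that use only the outcomes of these tests and guarantee convergence to a solution under Hai's assumptions. Along every sequence of outcomes, the step sizes at the failed tests must be square summable, and the whole sequence of step sizes must not be square summable if only finitely many tests fail. In particular, no bounded predetermined sequence works. For Hölder continuous mappings with exponent $\nu\in(0,1)$, a nonincreasing predetermined sequence works if and only if it belongs to $\ell^{2/(1-\nu)}\setminus\ell^2$, and we extend this threshold to concave non-Lipschitz moduli of continuity. We also give an explicit solvable, monotone, Hölder continuous problem on which AdaGrad-type step sizes send the iterates to infinity.

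**Key words:** *variational inequality, pseudomonotonicity, extragradient algorithm, step-size rule, Hölder continuity*

**Mathematics Subject Classification:** *47J20, 49J40, 65K15*

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb R^m$ and a mapping $A:\mathbb R^m\to\mathbb R^m$, we study the problem

$$\text{find } x^*\in C \text{ such that } \langle A(x^*),y-x^*\rangle\ge0\quad\forall y\in C, \tag{VI(A,C)}$$

whose solution set is written $Sol(A,C)$. The extragradient algorithm of Korpelevich [10] has two well-known variants with one projection onto $C$ per iteration. Both compute $y^k=P_C(x^k-\lambda_kA(x^k))$. Censor et al. [6] continue with

$$x^{k+1}=P_{T_k}\big(x^k-\lambda_kA(y^k)\big),\qquad T_k=\{z:\langle x^k-\lambda_kA(x^k)-y^k,z-y^k\rangle\le0\}, \tag{S}$$

and Tseng [15] continues with

$$x^{k+1}=y^k+\lambda_k\big[A(x^k)-A(y^k)\big]. \tag{T}$$

When $A$ is not Lipschitz continuous, the classical way to choose a step size is a line search [14, 15]. Hai [8] avoided it by putting $\lambda_k=\alpha_k/\max\{1,\|A(x^k)\|\}$, accepting every step, and testing afterwards whether

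$$\lambda_k\|A(x^k)-A(y^k)\|\le\rho\|x^k-y^k\|. \tag{1.1}$$

If $n_k$ is the number of failed tests before iteration $k$, the rule of [8] is $\alpha_k=\alpha_0\xi^{n_k}$ with $\xi\in(0,1)$. So $\alpha_k$ is controlled by one bit of information per iteration.

Many other rules have been analyzed. Dang and Lan [7] obtained complexity bounds for Hölder continuous mappings. Rules of AdaGrad type [2, 4] give ergodic rates that adapt to the smoothness of $A$. Recent papers treat self-adaptive steps for non-Lipschitz mappings [16], Polyak-type steps [17], and linesearch-free steps under local Lipschitz continuity [12]. These works establish guarantees for particular rules. In the negative direction, Hsieh et al. [9] showed that the extragradient algorithm can fail on a bilinear problem for every predetermined sequence of step sizes, but that failure is caused by noise. We are not aware of necessary and sufficient conditions for non-Lipschitz problems with exact evaluations.

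This leads us to ask which rules based on the test (1.1) guarantee convergence, and whether the test is needed at all. Let $b_k=1$ if (1.1) fails and $b_k=0$ otherwise. We prove that a bounded deterministic rule depending only on these bits works for all problems satisfying the assumptions of [8] if and only if

$$\sum_k b_k\alpha_k^2<\infty\quad\text{and}\quad\sum_k(b_k+\alpha_k^2)=\infty$$

for every sequence of bits. We then find the thresholds under a prescribed modulus of continuity for two natural families of rules. For a positive nonincreasing sequence $a=\{a_n\}$, the table shows exactly when convergence is guaranteed. It is valid both for pseudomonotone and for monotone problems.

| Mapping $A$ | $\alpha_k=a_{n_k}$ | $\alpha_k=a_k$ (no test) |
|---|---|---|
| continuous | $a\in\ell^2$ | never |
| Hölder, exponent $\nu\in(0,1)$ | $a\in\ell^{2/(1-\nu)}$ | $a\in\ell^{2/(1-\nu)}\setminus\ell^2$ |

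The sufficiency proofs combine the case distinction of [8] with the usual quasi-Fejér argument for square summable steps [1]. The main work is in the necessity proofs, where the mapping is built along the run, as in the resisting oracle technique [11]. Failed steps make the iterates oscillate near the solution set, and the oscillation produces a slow drift along it. A related drift is known for normalized gradient descent near a manifold of minimizers [3].

Section 2 collects the tools we need, and Section 3 proves the characterization. Section 4 treats moduli of continuity, monotone mappings and the distance to the solution set. Section 5 gives an explicit example.

## 2 Preliminaries

We write $N_C(y)$ for the normal cone of $C$ at $y$. The projection $P_C$ is nonexpansive, and $x-P_C(x)\in N_C(P_C(x))$; see [5].

**Definition 2.1.** A mapping $A$ is

1. monotone on $C$ if $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y\in C$;
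2. pseudomonotone on $C$ if $\langle A(y),x-y\rangle\ge0$ implies $\langle A(x),x-y\rangle\ge0$ for all $x,y\in C$.

The product of a monotone mapping and a positive function is pseudomonotone. If a continuously differentiable function $\Phi(u,w)$ is concave in $u$ and convex in $w$, then $(-\nabla_u\Phi,\nabla_w\Phi)$ is monotone [13].

**Definition 2.2.** A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(t)/t\to\infty$ as $t\to0$, and $\omega(t)/t\to0$ as $t\to\infty$. A mapping $A$ is *$\omega$-continuous* if there is $L>0$ with $\|A(x)-A(y)\|\le L\omega(\|x-y\|)$ for all $x,y$.

A modulus is subadditive, and $\omega(t)/t$ is strictly decreasing. So for $\lambda>0$ the equation $t=\lambda\omega(t)$ has a unique positive root $s(\lambda)$. The function $s$ is increasing, and

$$t\le\lambda\omega(t)\iff t\le s(\lambda). \tag{2.1}$$

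For $\omega(t)=t^\nu$ we have $s(\lambda)=\lambda^{1/(1-\nu)}$.

**Lemma 2.3.** *Let all sequences below be nonnegative.*

(i) *If $d_{k+1}\le d_k-\gamma_k+e_k$ and $\sum e_k<\infty$, then $\{d_k\}$ converges and $\sum\gamma_k<\infty$.*

(ii) *If $\sum d_k=\infty$, then $\sum_k d_k/(1+\sum_{j<k}d_j)=\infty$.*

(iii) *Suppose that for every $\varepsilon>0$ there is $\{\gamma_k\}$ with $\sum\gamma_k=\infty$ and $d_{k+1}\le\max\{d_k-\gamma_k,\varepsilon\}$ for all large $k$. Then $d_k\to0$.*

*Proof.* Part (i) is standard [5]. Part (ii) follows from $t\ge\log(1+t)$ by telescoping. In (iii), $d_k$ must eventually enter $[0,\varepsilon]$, and it then stays there. □

We identify $\mathbb R^2$ with $\mathbb C$ when convenient.

**Lemma 2.4.** *Let $C\subset\mathbb R\times\mathbb C$ be convex and let $\omega$ be a modulus. On $\{(u,w)\in C:w\ne0\}$, let $\phi$ be a differentiable mapping with $\|\phi\|\le M$ and $\|\phi'(u,w)\|\le M/|w|$. Then $A(u,w)=\omega(|w|)\phi(u,w)$, with $A(u,0)=0$, is $\omega$-continuous on $C$.*

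*Proof.* Let $x=(u,w)$ and $x'=(u',w')$, where $|w|\ge|w'|$, and put $d=\|x-x'\|$. If $d\ge|w|/2$, then $\|A(x)-A(x')\|\le2M\omega(2d)\le4M\omega(d)$. Otherwise $\|\phi(x)-\phi(x')\|\le2Md/|w|$, and so
$$\|A(x)-A(x')\|\le2Md\,\omega(|w|)/|w|+M\omega(d)\le3M\omega(d).\qquad\square$$

## 3 Main Results

Fix $\rho\in(0,1)$ and an upper bound $\bar\alpha>0$ for the step sizes. We work under the conditions of [8], with the restriction on the step size included in (A2).

**Assumption 3.1.**

(A1) $A$ is pseudomonotone on $C$.

(A2) There are $\mu,\delta>0$ with $(1+\mu)\bar\alpha\le\delta$ such that $\|A(x)-A(y)\|\le\mu$ whenever $x\in\mathbb R^m$, $y\in C$ and $\|x-y\|\le\delta$.

(A3) $A$ is continuous on $\mathbb R^m$.

(A4) $Sol(A,C)\neq\emptyset$.

If $A$ is bounded or $\omega$-continuous, then (A2) holds with $\delta$ large. Fix one of the updates (S) and (T). All our results hold for both.

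**Algorithm 3.2.**

**Step 0.** Take $x^0\in C$ and put $k=0$.

**Step 1.** Obtain $\alpha_k\in(0,\bar\alpha]$ from the step-size rule. Put
$$\lambda_k=\frac{\alpha_k}{\max\{1,\|A(x^k)\|\}},\qquad y^k=P_C\big(x^k-\lambda_kA(x^k)\big),$$
and compute $x^{k+1}$ by the chosen update.

**Step 2.** Put $b_k=0$ if (1.1) holds and $b_k=1$ otherwise. Increase $k$ by one and return to Step 1.

**Definition 3.3.** A rule is *reliable* for a class of problems if $\{x^k\}$ converges to a solution for every problem in the class that satisfies Assumption 3.1 and every $x^0\in C$. When no class is named, we mean all problems. A *one-bit rule* is one in which $\alpha_k$ is a function of the word $(b_0,\dots,b_{k-1})$.

A one-bit rule assigns a sequence $\{\alpha_k\}$ to every $b\in\{0,1\}^{\mathbb N}$. Two examples are the *counting rule* $\alpha_k=a_{n_k}$, where $n_k=\sum_{j<k}b_j$, and the *schedule* $\alpha_k=a_k$. Here $\{a_n\}\subset(0,\bar\alpha]$ is a given sequence.

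Throughout, we write
$$\Delta_k=\|A(x^k)-A(y^k)\|,\qquad r_k=\frac{\|x^k-y^k\|}{\lambda_k},\qquad g^k=x^k-\lambda_kA(x^k)-y^k\in N_C(y^k).$$
The test (1.1) then reads $\Delta_k\le\rho r_k$. The following estimates are essentially those of [6, 8, 15]. They do not use the continuity of $A$.

**Lemma 3.4.** (a) *We have $x^{k+1}=x^k-\lambda_kA(y^k)-\gamma g^k$ for some $\gamma\ge0$, and $\|x^{k+1}-y^k\|\le\lambda_k\Delta_k$.*

(b) *If $p\in C$ and $\langle A(y),y-p\rangle\ge0$ for all $y\in C$, then*
$$\begin{aligned}\|x^{k+1}-p\|^2&\le\|x^k-p\|^2-\lambda_k^2(r_k^2-\Delta_k^2)\\&\le\|x^k-p\|^2-(1-\rho^2)\lambda_k^2r_k^2+b_k\lambda_k^2\Delta_k^2.\end{aligned}\tag{3.1}$$

(c) *Under (A2), we have $\|x^k-y^k\|\le\mu\alpha_{k-1}+\alpha_k$ and $\Delta_k\le\mu$, where $\alpha_{-1}=0$.*

*Proof.* (a) For (T), this is a direct computation with $\gamma=1$. For (S), the projection onto $T_k$ subtracts a nonnegative multiple of $g^k$. The inequality holds because $y^k=P_{T_k}(x^k-\lambda_kA(x^k))$.

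(b) By (a), $\langle x^k-x^{k+1},y^k-p\rangle\ge0$. Now use the identity
$$\|x^{k+1}-p\|^2=\|x^k-p\|^2-\|x^k-y^k\|^2+\|x^{k+1}-y^k\|^2-2\langle x^k-x^{k+1},y^k-p\rangle.$$

(c) We have $\|x^k-y^k\|\le\operatorname{dist}(x^k,C)+\alpha_k$ and $\operatorname{dist}(x^{k+1},C)\le\alpha_k\Delta_k$. Since $x^0\in C$ and $(1+\mu)\bar\alpha\le\delta$, both assertions follow by induction. □

The inclusion $g^k\in N_C(y^k)$ also gives
$$\langle A(x^k),y-y^k\rangle\ge-r_k\|y-y^k\|\quad\forall y\in C. \tag{3.2}$$
Hence, under (A3), the limit of any convergent subsequence of $\{x^k\}$ along which $r_k\to0$ is a solution.

**Proposition 3.5.** *Let Assumption 3.1 hold. If a run of Algorithm 3.2 satisfies $\sum b_k\lambda_k^2\Delta_k^2<\infty$ and $\sum(b_k+\alpha_k^2)=\infty$, then $\{x^k\}$ converges to a solution.*

*Proof.* By (A1), inequality (3.1) holds for every $p\in Sol(A,C)$. So $\|x^k-p\|$ converges and $\sum\lambda_k^2r_k^2<\infty$. In particular, $\{x^k\}$ is bounded and $x^k-y^k\to0$. By (A3), $\Delta_k\to0$ and $\inf_k\lambda_k/\alpha_k>0$.

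If infinitely many tests fail, then $r_k<\Delta_k/\rho\to0$ along them. Otherwise $\sum\lambda_k^2=\infty$, and again $\liminf r_k=0$. By (3.2), some cluster point $\bar x$ is a solution. As $\|x^k-\bar x\|$ converges, its limit is zero. □

**Theorem 3.6.** *A one-bit rule is reliable if and only if, for every $b\in\{0,1\}^{\mathbb N}$, the corresponding step sizes satisfy*
$$\text{(C1)}\quad\sum_kb_k\alpha_k^2<\infty,\qquad\qquad\text{(C2)}\quad\sum_k(b_k+\alpha_k^2)=\infty.$$
*A one-bit rule that is not reliable already fails on a problem with a compact set $C\subset\mathbb R^2$.*

In all our counterexamples, we define a bounded mapping on $C$ and extend it to the whole space by $A=A\circ P_C$. Thus (A2) holds. By Lemma 3.4(a), whenever $x^k-\lambda_kA(x^k)\in C$ the iteration is
$$y^k=x^k-\lambda_kA(x^k),\qquad x^{k+1}=x^k-\lambda_kA(y^k). \tag{3.3}$$

*Proof of Theorem 3.6.* Sufficiency follows from Proposition 3.5, because $\lambda_k\Delta_k\le\mu\alpha_k$.

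For necessity, fix a sequence $b$ that violates (C1) or (C2), together with its step sizes $\alpha_k$. We construct a problem with $\|A\|\le1$, so that $\lambda_k=\alpha_k$, on which these step sizes produce exactly the bits $b$. By induction on $k$, the constructed run is then the run generated by the rule.

**Case 1: (C2) fails.** Then $\sum\alpha_k^2<\infty$, and there is $N$ such that $b_k=0$ for $k\ge N$. Let $C$ be the closed unit disc in $\mathbb C$, let $x^0=1/2$, and let $A(x)=c(|x|)\,ix$ with a continuous function $c:[0,1]\to(0,1]$ to be chosen. This mapping is pseudomonotone, and $0$ is the only solution.

Put $\theta_k=1$ if $b_k=0$, and $\theta_k=(1-\rho)/2$ if $b_k=1$. Suppose that $c(|x^k|)=\gamma_k$ and $c(|y^k|)=\theta_k\gamma_k$, where $t_k:=\alpha_k\gamma_k\le\rho$. Then (3.3) gives
$$y^k=(1-it_k)x^k,\qquad x^{k+1}=(1-\theta_kt_k^2-i\theta_kt_k)x^k,\qquad \Delta_k/r_k=|1-\theta_k+i\theta_kt_k|.$$
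So the outcome of the test is $b_k$, and $0<|x^{k+1}|<|x^k|<|y^k|$.

For $k<N$, choose $\gamma_k\in(0,1]$ so small that $t_k\le\rho$ and $|y^k|<|x^{k-1}|$, where $|x^{-1}|:=1$. Then choose $\gamma\in(0,1]$ so small that $\gamma\bar\alpha\le\rho$ and
$$R:=|x^N|\sqrt{1+\gamma^2\bar\alpha^2}<|x^{N-1}|.$$
The radii used for $k<N$ are distinct and exceed $R$. So there is a continuous $c$ that takes the prescribed values there and equals $\gamma$ on $[0,R]$. For $k\ge N$, the points $x^k,y^k$ stay in the disc of radius $R$, and $|x^{k+1}|^2=(1-t_k^2+t_k^4)|x^k|^2$ with $t_k=\gamma\alpha_k$. Since $\sum t_k^2<\infty$, the sequence $\{x^k\}$ does not tend to $0$.

**Case 2: (C1) fails.** Put $W=1/10$. By Lemma 2.3(ii), there are $\varepsilon_k\in(0,1/6]$ with $\varepsilon_k\to0$ such that
$$\ell_k:=\varepsilon_k\alpha_k\le W/4,\qquad\sum b_k\ell_k^2=\infty.$$
Then also $\sum b_k\ell_k=\infty$. Let $C=[-1,1]^2$ and $S=[-1,1]\times\{0\}$. On $C\setminus S$ define
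$$D(u,w)=\Big(\frac{-w}{2+u\operatorname{sgn}w},\ \operatorname{sgn}w\Big).$$
This field is continuous and odd, and $1\le\|D\|\le\sqrt2$.

Starting from $x^0=(0,W)$, we construct points $x^k=(u^k,w^k)$ and $y^k=(v^k,z^k)$ by
$$y^k=x^k-t_kD(x^k),\qquad x^{k+1}=x^k-t_k'D(y^k),\qquad t_k,t_k'>0.$$
The mapping $A$ will satisfy $\alpha_kA(x^k)=t_kD(x^k)$ and $\alpha_kA(y^k)=t_k'D(y^k)$. The test therefore becomes
$$\|t_kD(x^k)-t_k'D(y^k)\|\le\rho\,t_k\|D(x^k)\|. \tag{3.4}$$

The construction runs in phases, each with a sign $\sigma$. The first phase has $\sigma=1$. As soon as $\sigma u^k>1/4$, a new phase with the opposite sign begins. There are three kinds of steps.

1. If $b_k=0$, take $t_k=t_k'<\min\{\ell_k,|w^k|/2\}$ so small that (3.4) holds. This is possible by the continuity of $D$ at $x^k$.
2. If $b_k=1$ and $0<\sigma w^k\le2\ell_k$, take $|w^k|<t_k<\frac76|w^k|$ and $\ell_k<t_k'<2\ell_k$. Then $z^k$ and $w^k$ have opposite signs. The left side of (3.4) is at least $t_k+t_k'>\frac{10}7t_k>\sqrt2\,t_k$, so the test fails.
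3. In the remaining cases with $b_k=1$, take $t_k<\min\{\ell_k/3,|w^k|/2\}$ and $\ell_k<t_k'<2\ell_k$. The left side of (3.4) is at least $t_k'-t_k>2t_k$, so the test fails.

By avoiding finitely many values of $t_k$ and $t_k'$, we make the points $x^0,y^0,x^1,y^1,\dots$ distinct and keep them off the horizontal axis. In a step of the first kind, $x^{k+1}\ne y^k$ holds automatically. Indeed, $|z^k|<|w^k|$ and $(v^k-u^k)\operatorname{sgn}w^k>0$, so $D(y^k)\ne D(x^k)$. The bounds in the next two claims show inductively that all points lie in $C$.

*Claim 1: $|z^k|\le|w^k|\le W$ and $w^k\to0$.*

The first inequality holds for each kind of step. Inspection of the three kinds also gives
$$|w^{k+1}|\le\max\{|w^k|-b_k\ell_k,\ 4\ell_k\}.$$
The claim follows from $4\ell_k\le W$ and Lemma 2.3(iii).

*Claim 2: $|u^k|,|v^k|<1/2$, and every phase is finite.*

Since $t_k,t_k'\le W$, we have $|v^k-u^k|\le W^2$ and $|u^{k+1}-u^k|\le t_k'W\le W^2$. As $D$ is odd, it suffices to consider a phase with $\sigma=1$.

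While $w^k<0$, we have $w^{k+1}=w^k+t_k'$. The numbers $t_k'$ of these steps add up to at most $2W$. Hence there are finitely many such steps, and together they decrease $u^k$ by at most $2W^2$.

Once $w^k>0$, it stays positive until the phase ends. For steps of the first and third kinds, $z^k\ge w^k/2$, so
$$u^{k+1}-u^k\ge t_k'w^k/6,\qquad w^{k+1}=w^k-t_k'.$$
For steps of the second kind, $|z^k|\le w^k/6$, so
$$u^{k+1}-u^k\ge-t_k'w^k/6,\qquad w^{k+1}=w^k+t_k'.$$
In both cases, the quantity $V_k=u^k+(w^k)^2/12$ satisfies
$$V_{k+1}\ge V_k+(t_k')^2/12\ge V_k+b_k\ell_k^2/12.$$
Since $\sum b_k\ell_k^2=\infty$, the phase ends. During the phase, $u^k$ never falls more than $3W^2$ below its initial value and never exceeds $1/4+W^2$. By induction over the phases, $|u^k|\le1/4+4W^2$. This proves the claim.

*Claim 3: These points form a run on a problem satisfying Assumption 3.1.*

Let $Z$ consist of $S$ and all the points $x^k,y^k$. By Claim 1, $Z$ is compact and its points outside $S$ are isolated. Define $c_0$ on $Z$ by
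$$c_0=0\text{ on }S,\qquad c_0(x^k)=t_k/\alpha_k,\qquad c_0(y^k)=t_k'/\alpha_k.$$
The last two values are at most $3\varepsilon_k\le1/2$ and tend to zero, so $c_0$ is continuous. By the Tietze theorem, extend it to a nonnegative continuous function on $C$, and put
$$c=\min\{1/2,\ c_0+\operatorname{dist}(\cdot,Z)\}.$$
Then $c=c_0$ on $Z$ and $c>0$ off $S$. Define $A=cD$ on $C\setminus S$ and $A=0$ on $S$. This mapping is continuous, $\|A\|\le1$, and $S\subset Sol(A,C)$.

To check (A1), let $B(u,w)=(-w,u+\beta)$, where $\beta=2\operatorname{sgn}w$ for $w\ne0$ and $\beta=-u$ for $w=0$. For $x,x'\in C$,
$$\langle B(x)-B(x'),x-x'\rangle=(\beta-\beta')(w-w')\ge0.$$
Since $A$ is the product of $B$ and a positive function, it is pseudomonotone.

Finally, by Claim 2, each of the inequalities $u^k>1/4$ and $u^k<-1/4$ holds infinitely often. So $\{x^k\}$ does not converge. □

**Corollary 3.7.** *Let $\{a_n\}\subset(0,\bar\alpha]$. The counting rule is reliable if and only if $\sum a_n^2<\infty$. The schedule is never reliable.*

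*Proof.* A counting rule always satisfies (C2). It has $\sum b_k\alpha_k^2\le\sum a_n^2$, with equality for $b\equiv1$. For a schedule, (C1) with $b\equiv1$ contradicts (C2) with $b\equiv0$. □

**Remark 3.8.** (a) The test in [8] cannot be removed, but the geometric sequence $\alpha_0\xi^n$ can be replaced by $\alpha_0(n+1)^{-\beta}$, where $\beta>0$, exactly when $\beta>1/2$.

(b) Reliable rules may increase the step size. For example, one may halve it after a failed test and double it after a successful one, subject to the cap $\alpha_k\le\bar\alpha/(1+n_k)$.

## 4 Further Analysis

We now examine how the conditions change for smaller classes of problems. The counterexamples of this section use product sets $C=J\times C_2$, where $J$ is a closed interval. Write $x^k=(u^k,w^k)$, $y^k=(v^k,z^k)$ and $A=(A_1,A_2)$.

Lemma 3.4(a) has two consequences for such sets. If $w^k-\lambda_kA_2(x^k)\in C_2$, then
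$$z^k=w^k-\lambda_kA_2(x^k),\qquad w^{k+1}=w^k-\lambda_kA_2(y^k). \tag{4.1}$$
If $J=[0,1]$, then
$$v^k<1\ \Rightarrow\ u^{k+1}\ge u^k-\lambda_kA_1(y^k),\qquad v^k>0\ \Rightarrow\ u^{k+1}\le u^k-\lambda_kA_1(y^k). \tag{4.2}$$

### 4.1 A prescribed modulus of continuity

Besides counting rules and schedules, we consider the AdaGrad-type rule (cf. [2, 4])
$$\alpha_k=\bar\alpha\Big(1+\sum_{j<k}\Delta_j^2\Big)^{-1/2}. \tag{4.3}$$

Under a fixed modulus, the values of $A$ can no longer be prescribed point by point. We use instead a small rotation, which keeps $y^k$ at a distance of order at least $s(\alpha_k)$ from the solution set.

**Lemma 4.1.** *Let $\omega$ be a modulus, $R=s(24\bar\alpha)$ and $C=J\times\{w\in\mathbb C:|w|\le2R\}$. On $C$, let*
$$A(u,w)=\omega(|w|)\Big(f(u,w),\ \big(h(u,w)+i\kappa\big)\frac w{|w|}\Big),\qquad A(u,0)=0,$$
*where $f$ is bounded, $9\le h\le10$ and $\kappa\in(0,1]$ is a constant. Suppose that $w^0\ne0$ and that $\{\alpha_k\}$ is nonincreasing. Then (4.1) holds and $w^k,z^k\ne0$ for all $k$. Moreover, there is $c>0$ such that*
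$$\lambda_k|z^k|\,\omega(|z^k|)\ge c\big(s(\alpha_k)^2+\alpha_k^2\Delta_k^2\big)\quad\forall k. \tag{4.4}$$

*Proof.* Suppose that $0<|w^k|\le2R$. Put
$$\tau=\frac{\lambda_k\omega(|w^k|)}{|w^k|},\qquad\zeta=h(P_Cx^k)+i\kappa,\qquad\zeta'=h(y^k)+i\kappa,\qquad q=1-\tau\zeta.$$
Then $9\le|\zeta|,|\zeta'|\le11$ and $|q|\ge\operatorname{dist}(1,\mathbb R\zeta)\ge\kappa/11$. The formulas (4.1), whose validity we check below, read
$$z^k=qw^k,\qquad w^{k+1}=(1-\beta)w^k,\qquad\text{where }\ \beta=\tau\,\frac{\omega(|qw^k|)}{\omega(|w^k|)}\,\frac{\zeta'q}{|q|}.$$
We need four estimates.

- If $\tau\le1/12$, then $|q|^2\le1-18\tau+121\tau^2\le1$. Hence $|\beta|\le11\tau$ and $|1-\beta|\ge1/12$.
- If $\tau\le1/24$, then also $\operatorname{Re}(\zeta'q)\ge9-121\tau\ge|\zeta'q|/3$. Hence $\operatorname{Re}\beta\ge|\beta|/3\ge|\beta|^2/2$, so $|1-\beta|\le1$.
- If $\tau>1/12$, then $|\operatorname{Im}(\zeta'q)|\ge\kappa(18\tau-1)\ge6\kappa\tau$ and $|\zeta'q|\le11(1+11\tau)\le253\tau$. Hence $|1-\beta|\ge\operatorname{dist}(1,\mathbb R\zeta'q)\ge\kappa/43$.
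- If $\tau\ge1$, then $|q|\ge1$ and $|\beta|\ge9$, so $|1-\beta|\ge1$.

If $|w^k|\ge R$, then $\tau\le1/24$, so $|q|\le1$ and $|1-\beta|\le1$. If $|w^k|<R$, then first $|qw^k|$ and then $|(1-\beta)w^k|$ are at most $R+11\bar\alpha\omega(2R)\le2R$. By induction, (4.1) holds and $0<|w^k|,|z^k|\le2R$ for all $k$.

Put $s_k=s(\alpha_k)$, which is nonincreasing. Choose $R_0>0$ such that $\|A\|\le1$ for $|w|\le R_0$. If $|w^k|\le\min\{R_0,s_k\}$, then $\lambda_k=\alpha_k$ and $\tau\ge1$, so $|w^{k+1}|\ge|w^k|$. Otherwise $|w^{k+1}|\ge\frac\kappa{43}\min\{R_0,s_k\}$. By induction,
$$|w^k|\ge\min\{|w^0|,\ \kappa R_0/43,\ \kappa s_k/43\}.$$
Therefore there is $\theta\in(0,1)$ such that $|z^k|\ge\theta|w^k|$ and $|z^k|\ge\theta s_k$ for all $k$. By concavity,
$$\alpha_k|z^k|\,\omega(|z^k|)\ge\theta^2\alpha_ks_k\omega(s_k)=\theta^2s_k^2.$$
Since $\omega(|w^k|)\le\omega(|z^k|)/\theta$, we have $\Delta_k\le M\omega(|z^k|)$ for a constant $M$. Also $\alpha_k\omega(|z^k|)\le\alpha_k\omega(|z^k|/\theta)\le|z^k|/\theta$, because $|z^k|/\theta\ge s_k$. Thus
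$$\alpha_k^2\Delta_k^2\le(M^2/\theta)\,\alpha_k|z^k|\,\omega(|z^k|).$$
As $A$ is bounded, $\inf_k\lambda_k/\alpha_k>0$, and (4.4) follows. □

**Theorem 4.2.** *Let $\omega$ be a modulus and let $\{a_n\}\subset(0,\bar\alpha]$ be nonincreasing. For the class of $\omega$-continuous problems, the following hold.*

(a) *The counting rule is reliable if and only if*
$$\sum_ns(La_n)^2<\infty\quad\forall L>0. \tag{4.5}$$

(b) *The schedule is reliable if and only if (4.5) holds and $\sum a_n^2=\infty$.*

(c) *The rule (4.3) is not reliable.*

*These statements remain true if the class is restricted to compact sets $C$ and $m\le3$. For $\omega(t)=t^\nu$, it may be restricted further to mappings that are monotone on $C$.*

*Proof. Sufficiency.* Let $L$ be the constant of $A$ in Definition 2.2. If $b_k=1$, then $\rho\|x^k-y^k\|<\alpha_kL\omega(\|x^k-y^k\|)$. By (2.1), $\|x^k-y^k\|\le s(L\alpha_k/\rho)$, and hence
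$$\lambda_k\Delta_k\le\alpha_kL\,\omega\big(s(L\alpha_k/\rho)\big)=\rho\,s(L\alpha_k/\rho).$$
So Proposition 3.5 applies in both (a) and (b).

*Necessity.* A square summable schedule fails on the problem in Case 1 of Theorem 3.6, with $N=0$ and $c$ constant. That mapping is monotone on $C$, bounded and Lipschitz continuous, hence $\omega$-continuous.

It remains to treat the rule (4.3) and the case in which (4.5) fails. In the latter case, replace $\omega$ by a multiple of itself so that $\sum s(a_n)^2=\infty$. Each of the three rules then produces nonincreasing step sizes, and on every run
$$\sum_k\big(s(\alpha_k)^2+\alpha_k^2\Delta_k^2\big)=\infty. \tag{4.6}$$
For the counting rule and the schedule, this follows from $\alpha_k\ge a_k$. For (4.3), either $\inf\alpha_k>0$, or $\sum\Delta_k^2=\infty$ and Lemma 2.3(ii) applies.

Fix $\nu\in(0,1)$, equal to the given exponent in the Hölder case, and put $\kappa=\sqrt\nu$. The mapping
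$$G(w)=(1+i\kappa)|w|^{\nu-1}w,\qquad G(0)=0,$$
is monotone on $\mathbb C$. Indeed, it is continuous, and in radial and tangential coordinates $(\xi_1,\xi_2)$ the quadratic form of its derivative at $w\ne0$ is
$$|w|^{\nu-1}\big(\nu\xi_1^2-\kappa(1-\nu)\xi_1\xi_2+\xi_2^2\big)\ge0.$$

Call $\chi\in C^2(\mathbb R)$ *admissible* if $|\chi|,|\chi'|,|\chi''|\le1$. For such $\chi$ and $u\in J=[0,1]$, put
$$\Psi(t)=\frac\nu6\,t^{1+\nu}\chi(\log t),\qquad\Phi(u,w)=\frac{17}{2(1+\nu)}|w|^{1+\nu}+u\Psi(|w|).$$
We have $|\Psi'(t)|\le t^\nu/2$ and $|\Psi''(t)|\le\nu t^{\nu-1}$. So $\Phi$ is an increasing convex function of $|w|$, and it is affine in $u$. On the set $C$ of Lemma 4.1, define
$$A^\chi(u,w)=\frac{\omega(|w|)}{|w|^\nu}\big(-\Psi(|w|),\ \nabla_w\Phi(u,w)+G(w)\big),\qquad A^\chi(u,0)=0.$$
This mapping is pseudomonotone on $C$, and it is monotone in the Hölder case. It has the form required in Lemma 4.1, and it is $\omega$-continuous by Lemma 2.4. Testing the variational inequality at $(u,w)$ with the point $(u,0)$ shows that its solution set is $[0,1]\times\{0\}$.

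Fix $x^0\in C$ with $w^0\ne0$. Suppose, for a contradiction, that the run converges to a solution $(\bar u,0)$ for every admissible $\chi$. Then $A^\chi(x^k)\to0$, so $y^k\to(\bar u,0)$ as well. If $\chi=1$ near $-\infty$ and $\bar u<1$, then (4.2) gives
$$u^{k+1}\ge u^k+\frac\nu6\lambda_k|z^k|\,\omega(|z^k|)$$
for all large $k$. This contradicts (4.4) and (4.6). Hence $\bar u=1$. In the same way, $\bar u=0$ if $\chi=-1$ near $-\infty$.

Start with $\chi\equiv1$ and choose $k_1$ with $u^{k_1}>2/3$. The finitely many numbers $|w^k|,|z^k|$ with $k\le k_1$ exceed $e^{-T_1}$ for some $T_1$. Change $\chi$ on $(-\infty,-T_1)$ so that it remains admissible and equals $-1$ near $-\infty$. The run is unchanged up to time $k_1$, and $u^{k_2}<1/3$ for some $k_2>k_1$.

Continue in this way with alternating signs. Each time, take $T_n\ge T_{n-1}+1$ so large that the current $\chi$ is constant on $(-\infty,-T_n]$ and the run up to time $k_n$ is preserved. The functions stabilize on bounded intervals, so their limit is admissible. Its run has $u^{k_n}>2/3$ for odd $n$ and $u^{k_n}<1/3$ for even $n$, a contradiction. □

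**Remark 4.3.** (a) For $\omega(t)=t^\nu$, condition (4.5) says that $a\in\ell^{2/(1-\nu)}$. Thus the schedule $\bar\alpha(k+1)^{-\beta}$, $\beta\ge0$, is reliable for this class exactly when $(1-\nu)/2<\beta\le1/2$. The only power that works for all Hölder exponents is $\beta=1/2$.

(b) If $\omega(t)=t\log(1/t)$ near zero, then $s(\lambda)=e^{-1/\lambda}$ for small $\lambda$. For nonincreasing sequences, (4.5) becomes $a_n\log n\to0$.

(c) The rule (4.3) is reliable for Lipschitz continuous problems. Indeed, if $\sum\Delta_k^2=\infty$, then $\alpha_k\to0$ and only finitely many tests fail. Then (3.1) gives $\sum\|x^k-y^k\|^2<\infty$, and hence $\sum\Delta_k^2<\infty$, a contradiction. So $\sum\Delta_k^2<\infty$, and Proposition 3.5 applies. By Theorem 4.2(c), this property is lost under every modulus in the sense of Definition 2.2.

### 4.2 Continuous monotone mappings

The proof of Theorem 3.6 relies on multiplication by a positive function, which does not preserve monotonicity. A different construction shows that, for nonincreasing sequences, Corollary 3.7 also holds in the monotone case.

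**Theorem 4.4.** *Let $\{a_n\}\subset(0,\bar\alpha]$ be nonincreasing, and consider the class of problems in which $C$ is compact and $A$ is monotone on $C$. The counting rule is reliable for this class if and only if $\sum a_n^2<\infty$. The schedule is not reliable for this class.*

*Proof.* If $\sum a_n^2<\infty$, the counting rule is reliable by Corollary 3.7, and the schedule fails by Theorem 4.2(b). If $a_n\not\to0$, both rules fail by Theorem 4.2 with $\omega(t)=\sqrt t$. So assume that $a_n\to0$ and $\sum a_n^2=\infty$. On every run of either rule, $\{\alpha_k\}$ is nonincreasing and $\sum\alpha_k^2=\infty$.

Let $R=2+2\bar\alpha$, $C=[0,1]\times[-R,R]$ and $x^0=(0,0)$. For $\bar w\in[-1,0]$, $\varepsilon>0$ and $j\in\{0,1\}$, a *pair of type $(\bar w,\varepsilon,j)$* consists of strictly convex functions $F_0,F_1$ on $\mathbb R$ with the following properties:

- they are continuously differentiable away from $\bar w$, and $F_0(\bar w)=F_1(\bar w)$;
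- the one-sided derivatives at $\bar w$ are $\pm2\varepsilon$ for $F_j$ and $\pm\varepsilon$ for $F_{1-j}$;
- $|F_0'|,|F_1'|\le1/(1+4R)$ on $[-R,R]$.

Here a prime denotes the right derivative. To such a pair we associate the discontinuous mapping
$$A(u,w)=\big(F_0(w)-F_1(w),\ (1-u)F_0'(w)+uF_1'(w)\big),\qquad(u,w)\in C. \tag{4.7}$$
It satisfies $\|A\|\le1$, so $\lambda_k=\alpha_k$. Moreover, $A_2\ge\varepsilon$ for $w\ge\bar w$ and $A_2\le-\varepsilon$ for $w<\bar w$.

*Claim 1: If $j=1$, then $u^k>2/3$ infinitely often. If $j=0$, then $u^k<1/3$ infinitely often.*

By induction, $|w^k-\bar w|$ and $|z^k-\bar w|$ are at most $\max\{1,2\bar\alpha\}$, the formulas (4.1) hold, and
$$|w^{k+1}-\bar w|\le\max\{|w^k-\bar w|-\varepsilon\alpha_k,\ 2\alpha_k\}. \tag{4.8}$$
Indeed, if $|w^k-\bar w|>\alpha_k$, then both $z^k$ and $w^{k+1}$ lie strictly between $w^k$ and $\bar w$. Otherwise both are within $2\alpha_k$ of $\bar w$. In particular, $r_k\ge\varepsilon$.

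For $p=(0,\bar w)$ and $y=(v,z)\in C$, convexity gives $\langle A(y),y-p\rangle\ge F_0(z)-F_0(\bar w)\ge0$. Thus (3.1) applies. Since $\sum\alpha_k^2r_k^2=\infty$, infinitely many tests fail. So $\alpha_k\to0$ for both rules. By (4.8), Lemma 2.3(iii) and Lemma 3.4(c), we get $w^k,z^k\to\bar w$ and $v^k-u^k\to0$.

The two cases of the claim are symmetric. Let $j=1$ and suppose that $u^k\le2/3$ for all large $k$. Near $\bar w$ we have $F_1(z)-F_0(z)\ge\frac\varepsilon2|z-\bar w|$. So (4.2) yields
$$u^{k+1}\ge u^k+\tfrac\varepsilon2\alpha_k|z^k-\bar w|$$
for all large $k$. Consequently $u^k$ converges to some $\bar u\in[0,1]$, and
$$\sum\alpha_k|z^k-\bar w|<\infty. \tag{4.9}$$

Put $\gamma=(1+\bar u)\varepsilon$. There are signs $\sigma_k,\sigma_k'\in\{-1,1\}$ such that $A_2(x^k)=\gamma\sigma_k+o(1)$ and $A_2(y^k)=\gamma\sigma_k'+o(1)$. By (4.1),
$$z^{k+1}-z^k=\gamma\big[\alpha_k(\sigma_k-\sigma_k')-\alpha_{k+1}\sigma_{k+1}\big]+o(\alpha_k).$$
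Since $\sigma_k-\sigma_k'\in\{0,\pm2\}$ and $\alpha_k\ge\alpha_{k+1}$, the bracket has absolute value at least $\alpha_{k+1}$. Therefore
$$\alpha_k|z^k-\bar w|+\alpha_{k+1}|z^{k+1}-\bar w|\ge\alpha_{k+1}|z^{k+1}-z^k|\ge\gamma\alpha_{k+1}^2-o(\alpha_k^2).$$
Summing over $k$ contradicts (4.9).

*Claim 2: Let $I=(\bar w-d,\bar w)\subset[-1,0]$ with $d>0$. A pair of type $(\bar w,\varepsilon,j)$ can be changed on $I$ alone into a pair of type $(\bar w',\varepsilon/4,1-j)$, for some $\bar w'\in I$.*

Given values and derivatives at the ends of an interval, a strictly convex $C^1$ interpolant exists whenever the slope of the chord is greater than the derivative at the left end and less than the derivative at the right end. Give both functions the value $F_0(\bar w)-\frac34\varepsilon(\bar w-\bar w')$ at $\bar w'$. The new one-sided derivatives at $\bar w'$ have absolute value at most $\varepsilon/2$.

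On $[\bar w',\bar w]$ the chords have slope $\frac34\varepsilon$, and the old right derivatives at $\bar w$ are at least $\varepsilon$. As $\bar w'\to\bar w$, the slope of the chord of $F_l$ on $[\bar w-d,\bar w']$ tends to a number in $(F_l'(\bar w-d),-\varepsilon)$, for $l=0,1$. So all the required interpolants exist when $\bar w'$ is close to $\bar w$. This proves the claim.

Now start with a pair of type $(0,\varepsilon_1,1)$, which exists for small $\varepsilon_1$. Given the $n$-th pair, of type $(\bar w_n,\varepsilon_n,j_n)$, choose $k_n>k_{n-1}$ at which the inequality of Claim 1 holds. Next choose an interval $I_n=(\bar w_n-d_n,\bar w_n)$, with $0<d_n\le2^{-n}$, such that:

- $I_n$ contains none of the numbers $w^k,z^k$ with $k\le k_n$;
- $|F_0'|,|F_1'|\le3\varepsilon_n$ on $\overline{I_n}$;
- $\overline{I_n}\subset I_{n-1}$ if $n>1$.

Claim 2 gives the next pair and leaves the run unchanged up to time $k_n$.

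The intervals shrink to a point $w^*$ that lies in all of them. The pairs converge uniformly to convex functions that are continuously differentiable away from $w^*$. By convexity, their slopes on $I_n$ are at most $3\varepsilon_n$ in absolute value, and $\varepsilon_n\to0$. So they are continuously differentiable at $w^*$ too.

The limiting mapping (4.7) is therefore continuous. It is monotone on $C$, since it comes from the saddle function $(1-u)F_0(w)+uF_1(w)$, and it vanishes on $[0,1]\times\{w^*\}$. Along its run, $u^{k_n}$ lies alternately above $2/3$ and below $1/3$. □

### 4.3 The distance to the solution set

Although no schedule is reliable, suitable schedules retain a weaker form of convergence.

**Proposition 4.5.** *Let Assumption 3.1 hold and let $C$ be bounded. If $\alpha_k\to0$ and $\sum\alpha_k^2=\infty$, then $\operatorname{dist}(x^k,Sol(A,C))\to0$.*

*Proof.* By Lemma 3.4(c), $\{x^k\}$ is bounded and $x^k-y^k\to0$. Hence $\Delta_k\to0$ and $\sum\lambda_k^2=\infty$. Put $d_k=\operatorname{dist}(x^k,Sol(A,C))^2$ and fix $\varepsilon>0$. By (3.2) and compactness, there is $\eta>0$ such that $r_k\ge\eta$ whenever $d_k\ge\varepsilon/2$. The first inequality in (3.1) now gives
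$$d_{k+1}\le\max\{d_k-\lambda_k^2\eta^2/2,\ \varepsilon\}$$
for all large $k$. Apply Lemma 2.3(iii). □

So the test can be dispensed with when $C$ is bounded and the solution is unique.

## 5 An Explicit Example

The counterexamples above depend on the rule. If $C$ is allowed to be unbounded, one explicit mapping exhibits the Hölder threshold.

**Example 5.1.** Let $\nu\in(0,1)$, $R=(24\bar\alpha)^{1/(1-\nu)}$ and $C=[0,\infty)\times\{w\in\mathbb C:|w|\le2R\}$. On $C$, define
$$A(u,w)=\left(-\frac{|w|^{1+\nu}}{(1+\nu)(1+u)^2},\ \Big(10-\frac1{1+u}+i\sqrt\nu\Big)|w|^{\nu-1}w\right),\qquad A(u,0)=0.$$
This is the sum of $(0,G(w))$, with $G$ as in the proof of Theorem 4.2, and the monotone mapping associated with the saddle function
$$\Big(9-\frac1{1+u}\Big)\frac{|w|^{1+\nu}}{1+\nu}.$$
So $A$ is monotone on $C$. It is bounded, and it is Hölder continuous with exponent $\nu$ by Lemma 2.4. Its solution set is $[0,\infty)\times\{0\}$.

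Let $x^0\in C$ be any point that is not a solution, and let $\{\alpha_k\}$ be nonincreasing. Since $A_1\le0$, Lemma 4.1 shows that the projections are never active. The iteration is (3.3), which is also Korpelevich's algorithm, and
$$u^{k+1}=u^k+\frac{\lambda_k|z^k|^{1+\nu}}{(1+\nu)(1+v^k)^2}.$$
If the increasing sequence $\{u^k\}$ is bounded, then so is $\{v^k\}$, and (4.4) shows that the series in (4.6) converges. Consequently:

1. With the rule (4.3), or with $\alpha_k=\bar\alpha(k+1)^{-\beta}$ and $0\le\beta\le(1-\nu)/2$, we have $u^k\to\infty$.
2. With the rule of [8], or with $(1-\nu)/2<\beta\le1/2$, the iterates converge to a solution, by Theorem 4.2.

In [8, Corollary 4.1], divergence of the iterates certifies that the problem has no solution. The example shows that this criterion is lost if the rule of [8] is replaced by (4.3).

## 6 Conclusion

For the linesearch-free subgradient extragradient and Tseng algorithms, we have proved the following.

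1. Conditions (C1) and (C2) characterize the bounded one-bit rules that converge on all problems satisfying Assumption 3.1. No bounded schedule has this property.
2. For nonincreasing counting rules and schedules, the exact conditions under a modulus of continuity are those of Theorem 4.2. In the Hölder case and in the merely continuous case, monotonicity of $A$ does not relax them.
3. The AdaGrad-type rule (4.3) guarantees convergence of the iterates for Lipschitz continuous problems, but not under any weaker concave modulus.

We do not know whether (C1) remains necessary for every one-bit rule when only monotone problems are considered. Theorem 4.4 settles this for nonincreasing counting rules and schedules.
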